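# Distributed Experts without Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed experts problem, the loss of each of $n$ experts at each of $T$ times is a function $f$, such as an $\ell_p$ norm, of values held by $s$ servers. Woodruff and Zhou achieve any constant regret with communication polylogarithmic in $T$. Their servers only need to transmit, but a public coin tells them when. We ask what happens without that coin, and answer the question for every continuous $f$.

The optimal regret becomes a step function of the communication exponent. With $T^\alpha$ bits, where $1-\frac1k<\alpha<1-\frac1{k+1}$, it converges to exactly $2(1-\frac1n)E_k(f)$. Here $E_k(f)$ is the uniform distance from $f$ to sums of functions of $k$ servers. In particular, for every $\ell_p$ loss with $p>1$, small constant regret requires $\Omega(nT^{1-1/s})$ bits, which is tight up to a factor $\log^{1/s}n$. The lower bound places no restriction on the servers' memory. The same method shows that approximate degree determines the cost of estimating averages in the private-coin simultaneous message model.

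## 1 Introduction

A learner choosing among candidate models often cannot evaluate them itself, because the evaluation data sits on several servers. Jia et al. [JPT+25] formalized this as the distributed experts problem: each server sees a local loss for each expert, and a coordinator must compete with the expert whose aggregated loss is smallest. Woodruff and Zhou [WZ26] treated aggregation by an $\ell_p$ norm. With losses normalized to $[0,1]$, they obtain regret $O(R\sqrt{\log n})$ using $\frac{n+s}{R^2}\max(s^{1-2/p},1)\cdot\mathrm{polylog}(nsT)$ bits.

Their protocol never needs to send information from the coordinator to a server. The servers are coordinated only by a public coin, which selects the few times at which all of them report. For $\ell_1$ losses the coin is dispensable, since each server's contribution can be estimated separately. For other norms, the loss depends on how the servers' values at the same time fit together. So we ask:

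> *What regret is achievable when the servers only transmit, and each flips its own coins?*

This is the situation of devices that publish logs without a common secret. It also arises when the common seed is known to whoever generates the losses, since the seed is then just part of the protocol's description.

### 1.1 Distributed Online Learning with Uncoordinated Servers

**Online learning with experts.** There are $n\ge2$ experts and $s\ge2$ servers. Local losses $\ell_i(j,t)\in[0,1]$, for $i\in[n]$, $j\in[s]$ and $t\in[T]$, are fixed in advance. For a continuous $f:[0,1]^s\to[0,1]$, expert $i$ has loss $L_i(t)=f(\ell_i(1,t),\dots,\ell_i(s,t))$. The $\ell_p$ loss is $f_p(x)=s^{-1/p}\|x\|_p$, so regret $R$ here is regret $Rs^{1/p}$ in [WZ26]. If the coordinator plays $i_t$ at time $t$, the *regret* of the protocol is the supremum over inputs of
$$\frac1T\Big(\mathbb E\sum_{t}L_{i_t}(t)-\min_i\sum_tL_i(t)\Big).$$

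**Communication complexity.** In an *uncoordinated protocol*, the coordinator chooses $i_t$ from its own coins and the messages received before time $t$. Each server then sees its $n$ losses for time $t$ and may send messages. These may depend arbitrarily on all of that server's losses so far and on its private coins. The parties' coins are independent, and servers receive nothing besides their own losses.

Messages are self-delimiting and carry a header naming the sender and the time. The *communication* is the supremum over inputs of the expected total message length. If headers were free, our lower bounds would weaken by at most a factor $O(\log(sT))$.

### 1.2 Our Contributions

Throughout, $k\ge1$ is an integer and $\varepsilon\in(0,1)$ is a constant. Let $e_k(p)$ be the error of the best uniform approximation of $y^{1/p}$ on $[0,1]$ by a polynomial of degree at most $k$. We begin with what independent sampling achieves.

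**Theorem 1.1.** *Fix $1<p<\infty$, $k$ and $\varepsilon$. For all $s$, $n$ and $T\ge T_0\log n$, there is an uncoordinated protocol for $f_p$ with regret at most $2(1-\frac1n)e_k(p)+\varepsilon$ and communication $O\big((n+\log(sT))\,T^{1-1/k}\log^{1/k}n\big)$. The constants, including $T_0$, do not depend on $s$.*

For general $f$ and $k\le s$, define
$$E_k(f)=\inf_{(g_J)}\ \sup_x\Big|f(x)-\sum_{J\subseteq[s],\,|J|=k}g_J(x_J)\Big|,\qquad R_k=2\Big(1-\frac1n\Big)E_k(f),$$
where the $g_J$ are arbitrary real functions. Note that $E_s(f)=0$. We use the same definition for functions on $\Sigma^s$ with $\Sigma$ finite. In the next two theorems, constants depend only on $s,f,k,\varepsilon$.

**Theorem 1.2.** *For all $n$ and $T\ge T_0\log n$, there is an uncoordinated protocol with regret at most $R_k+\varepsilon$ and communication $O(nT^{1-1/k}\log^{1/k}n+\log n\log T)$.*

Our main result is that regret below $R_k$ forces the next exponent.

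**Theorem 1.3.** *For all $n$ and $T\ge T_0$, every uncoordinated protocol with regret at most $R_k-\varepsilon$ has communication $\Omega(nT^{1-1/(k+1)})$.*

The two theorems immediately give the limiting trade-off, including its constant.

**Corollary 1.4.** *Fix $n$, $s$, $f$ and $\alpha\in(0,1)$ with $\frac1{1-\alpha}$ not an integer. Let $k=\min(s,\lfloor\frac1{1-\alpha}\rfloor)$. As $T\to\infty$, the optimal regret of uncoordinated protocols with communication $T^\alpha$ converges to $2(1-\frac1n)E_k(f)$.*

For example, $T^{0.49}$ bits are asymptotically no better than $T^{0.01}$ bits, and $T^{0.66}$ bits are no better than $T^{0.51}$. For $\ell_p$ losses we obtain the following.

**Theorem 1.5.** *Let $1<p\le\infty$ and $T\ge T_0\log n$.*

1. *We have $E_{s-1}(f_p)>0$. For fixed $s$ and every constant $0<R<E_{s-1}(f_p)$, regret $R$ requires $\Omega(nT^{1-1/s})$ bits, and $O(nT^{1-1/s}\log^{1/s}n)$ bits suffice.*
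2. *If $p<\infty$, then $e_k(p)-s^{-1/p}\le E_k(f_p)\le e_k(p)$. For all $s\ge s_0(p,k,\varepsilon)$, regret $2(1-\frac1n)e_k(p)-\varepsilon$ requires $\Omega(nT^{1-1/(k+1)})$ bits, with constants independent of $s$.*
3. *$E_k(f_\infty)=E_k(\mathrm{OR}_s)$.*

The substitution $y=x^2$ shows that $e_k(p)$ is the error of the best degree-$2k$ approximation of $|x|^{2/p}$ on $[-1,1]$. Bernstein [Ber38] proved that $(2k)^{2/p}$ times this error has a positive finite limit for $1<p<\infty$. For $p=2$ the limit is Bernstein's constant $0.2801\ldots$ [VC85]. So with many servers, $T^\alpha$ bits give regret $\Theta((1-\alpha)^{2/p})$. For Euclidean losses, letting $T\to\infty$, then $s\to\infty$, then $\alpha\to1$, the optimal regret is
$$(0.2801\ldots+o(1))\Big(1-\frac1n\Big)(1-\alpha).$$

| Reference | Loss | Coins | Bits for small constant regret |
|---|---|---|---|
| [WZ26] | $\ell_p$ | public | $n\cdot\mathrm{polylog}(nT)$ |
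| Theorem 1.2 | $\ell_1$ | private | $O((n+\log T)\log n)$ |
| Theorem 1.5 | $\ell_p$, $p>1$ | private | $nT^{1-1/s}$, up to a factor $O(\log^{1/s}n)$ |

*Figure 1: One-way protocols for a fixed number $s$ of servers.*

The method also settles a static problem. In the simultaneous message model, each of $s$ players sends one message to a referee.

**Theorem 1.6.** *Fix a finite set $\Sigma$, a function $f:\Sigma^s\to[0,1]$, and $k\ge2$ with $E_k(f)<\varepsilon<E_{k-1}(f)$. Suppose player $j$ holds $x^j\in\Sigma^T$. With private coins, estimating $\frac1T\sum_tf(x^1_t,\dots,x^s_t)$ to within $\varepsilon$, with probability $\frac23$, has simultaneous communication complexity $\Theta(T^{1-1/k})$.*

For $\Sigma=\{0,1\}$, this $k$ is the $\varepsilon$-approximate degree of $f$. For parity, the cost is $\Theta(T^{1-1/s})$ for every $\varepsilon<\frac12$. The function $\mathrm{OR}_s$ has approximate degree $\Theta(\sqrt s)$ [NS94]. Hence, for large fixed $s$, counting the distinct elements in $s$ subsets of $[T]$ to within $T/3$ costs $T^{1-\Theta(1/\sqrt s)}$ bits without a shared hash function. With one, it costs $O(s)$ bits.

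**Algorithmic and technical novelties.** The upper bounds use the birthday paradox. If each server reports $T^{1-1/k}$ random times, then $k$ servers occasionally coincide, and the coordinator can estimate any sum of functions of $k$ servers. Running multiplicative weights on such a surrogate gives regret about $2E_k(f)$. Charging each expert for its own current weight improves this to the optimal $R_k$.

For the lower bound, duality gives two distributions on the servers' values that agree on every $k$ servers and whose means under $f$ differ by about $2E_k(f)$. Drawing the losses independently from these is not a hard instance, since all servers can report the same few times. In fact no fixed input distribution can work, because the public coin of an efficient protocol can be fixed to suit it.

We therefore edit the input in a way that depends on the protocol. The key step is Lemma 5.1: by changing a small fraction of one server's input, we can make the distribution of its transcript a Lipschitz function of that input, with a small constant, in Hellinger distance. The edits are made separately for each server, so the two distributions still agree on every $k$ servers. Their difference then reaches the coordinator only through products of at least $k+1$ small Jacobians, which gives the exponent $1-\frac1{k+1}$ with no logarithmic loss.

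### 1.3 Preliminaries

Entropy $H$, mutual information $I$ and the divergence $\mathrm{KL}$ are in nats. We use the standard inequality $\mathrm{KL}(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$, and write $\mu(f)$ for the mean of $f$ under $\mu$. A random bit string $M$ satisfies
$$H(M)\le H(|M|)+\mathbb E|M|\ln2\le2\,\mathbb E|M|+1,\tag{1}$$
since a nonnegative integer variable with mean $a$ has entropy at most $1+\ln(1+a)$.

Given nonnegative vectors $z(1),z(2),\ldots\in\mathbb R^n$, the multiplicative weights update (MWU) with rate $\eta$ uses the distributions $w_i(b)\propto\exp(-\eta\sum_{b'<b}z_i(b'))$. The usual potential argument (see [AHK12]), with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives for every $i$
$$\sum_b\big(\langle w(b),z(b)\rangle-z_i(b)\big)\le\frac{\ln n}\eta+\frac\eta2\sum_b\sum_{i'}w_{i'}(b)z_{i'}(b)^2.\tag{2}$$

Two distributions on $\Sigma^s$ are *$k$-wise indistinguishable* if their marginals on every $k$ coordinates agree. The following duality is standard; see [BIVW16].

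**Lemma 1.7.** *For every $\varepsilon>0$ there is a grid $\Sigma=\{0,\frac1m,\dots,1\}$, with coordinatewise rounding $x\mapsto[x]$, for which the following exist.*

1. *Functions $g_J:\Sigma^J\to[0,\infty)$ for $|J|=k$, and a constant $c$, with $|\sum_Jg_J([x]_J)-c-f(x)|\le E_k(f)+\varepsilon$ for all $x$.*
2. *$k$-wise indistinguishable distributions $\mu,\nu$ on $\Sigma^s$ with $\mu(f)-\nu(f)=2E_k(f|_{\Sigma^s})\ge2E_k(f)-2\varepsilon$.*

*Proof.* Choose $m$ so that $|f(x)-f([x])|\le\varepsilon$ for all $x$. Then $E'=E_k(f|_{\Sigma^s})$ satisfies $E'\le E_k(f)\le E'+\varepsilon$. For the first part, take a best approximation on the grid and add constants to make its terms nonnegative.

For the second part, take $\mu=\nu$ if $E'=0$. Otherwise, linear programming duality gives a signed measure of $\ell_1$ norm one that annihilates all functions of $k$ coordinates and integrates $f$ to $E'$. It annihilates constants, so it equals $(\mu-\nu)/2$ for two distributions $\mu,\nu$. ∎

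We also need a bound of Russo and Zou [RZ16] on selection bias.

**Lemma 1.8.** *Let $(S_v)$ be finitely many random variables with $\mathbb Ee^{\beta S_v}\le e^{\beta^2T/8}$ for all $\beta>0$. Any random index $V$ on the same probability space satisfies $\mathbb ES_V\le\sqrt{T\,H(V)/2}$.*

*Proof.* Let $P$ be the law of $V$. By Jensen's inequality,
$$\beta\,\mathbb ES_V-H(V)\le\ln\mathbb E\big[P(V)e^{\beta S_V}\big]\le\ln\sum_vP(v)\,\mathbb Ee^{\beta S_v}\le\beta^2T/8.$$
Optimize over $\beta$. ∎

## 2 Related Works

### 2.1 Distributed Learning with Experts

Kanade, Liu and Radunović [KLR12] studied a model in which a single site sees each loss vector. Jia et al. [JPT+25] considered aggregation across servers and proved an $\Omega(n/R^2)$ lower bound for servers with limited memory. Woodruff and Zhou [WZ26] handled $\ell_p$ losses in the coordinator model through exponential scalings and a geometric mean estimator. These models allow feedback or public coins, and so do not exhibit the trade-off studied here.

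### 2.2 Shared Randomness and Lower Bound Techniques

**Simultaneous messages.** Equality of two $T$-bit strings costs $O(1)$ bits with public coins and $\Theta(\sqrt T)$ bits with private coins [Amb96, NS96, BK97]. Fischer, Oshman and Zwick [FOZ16] extended the square-root lower bound to many players. Bavarian, Gavinsky and Ito [BGI14] showed that the two-party value of a source of shared randomness is governed by the cost of producing collisions.

The closest earlier result we know is by Gavinsky, Ito and Wang [GIW13]. They proved a polynomial lower bound for a multiparty gap version of parity without shared randomness, even with quantum messages. Montealegre, Rapaport and Valenzuela [MRV26] give further multiparty separations between public coins and quantum messages. Acharya, Canonne and Tyagi [ACT20] separate public from private coins in distribution testing, also with hard instances that depend on the protocol.

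Birthday exponents are familiar in this area. What is new here, to our knowledge, is a matching lower bound for every function $f$, at every accuracy other than the thresholds $E_k(f)$.

**Moment matching.** Polynomial approximation and its dual are classical tools for estimating functionals from samples [LNS99, RRSS09, CL11]. Bernstein's constant appears in this way in [CL11]. In those works the observations are random samples, whereas our servers may send arbitrary functions of their entire inputs.

**Stability.** Lemma 5.1 draws on two ideas: minimizers of strongly convex objectives are stable [BE02], and one can obtain privacy by answering according to a nearby dataset [MT07, AD20]. Lemma 5.3 follows the conditional information method of [BJKS04].

## 3 Warm-Up: Independent Sampling

We first show how to learn from biased estimates. When the bias is at most $E$, we add $2E\,w_i$ to the estimated loss of expert $i$. This pushes the coordinator to spread its weight over experts that it cannot tell apart.

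**Lemma 3.1.** *Let $L(1),\dots,L(B)\in[0,1]^n$, $E\in[0,1]$ and $c\in\mathbb R$. Let $\widehat L(1),\dots,\widehat L(B)$ be independent nonnegative random vectors with $|\mathbb E\widehat L_i(b)-c-L_i(b)|\le E$ and $\mathbb E\widehat L_i(b)^2\le\rho$. Run MWU on $z(b)=\widehat L(b)+2E\,w(b)$ with $\eta=\sqrt{\ln n/((\rho+4)B)}$. Then for every $i$,*
$$\frac1B\,\mathbb E\sum_b\big(\langle w(b),L(b)\rangle-L_i(b)\big)\le2\Big(1-\frac1n\Big)E+2\sqrt{\frac{(\rho+4)\ln n}B}.$$

*Proof.* Fix a round and condition on the earlier ones, which determine $w$. Let $\bar L=\mathbb E\widehat L$, so that $\bar z=\bar L+2Ew$ is the conditional mean of $z$. Then
$$\begin{aligned}\langle w,L\rangle-L_i=\sum_{i'\ne i}w_{i'}(L_{i'}-L_i)&\le\langle w,\bar L\rangle-\bar L_i+2E(1-w_i)\\&=\langle w,\bar z\rangle-\bar z_i+2E(1-\|w\|_2^2).\end{aligned}$$
We have $\|w\|_2^2\ge1/n$, and each coordinate of $z$ has conditional second moment at most $2\rho+8$. Sum over the rounds and apply (2). ∎

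Let $P(y)=\sum_{r=0}^ka_ry^r$ attain $e_k(p)$, and write $(N)_r=N(N-1)\cdots(N-r+1)$.

**Algorithm 1** (sampling rate $q\le1$). At each time $t$:

1. The coordinator draws $i_t$ from $w(t)$.
2. Server $j$ sends a $\mathrm{Poisson}(q/s)$ number of reports. Each report consists of $n$ fresh random bits, the $i$-th with mean $\ell_i(j,t)^p$.
3. Suppose $N$ reports arrive, of which $K_i$ have their $i$-th bit set. The coordinator computes
$$\widehat L_i(t)=\sum_{r=1}^kq^{-r}\big(a_r(K_i)_r+|a_r|(N)_r\big)$$
and updates as in Lemma 3.1, with $E=e_k(p)$.

*Proof of Theorem 1.1.* The estimates are nonnegative because $K_i\le N$. The variables $N$ and $K_i$ are Poisson with means $q$ and $qL_i(t)^p$. A Poisson variable with mean $a$ has $r$-th factorial moment $a^r$. Thus $\mathbb E\widehat L_i(t)=P(L_i(t)^p)+c$ for a constant $c$, and $|P(L_i(t)^p)-L_i(t)|\le e_k(p)$.

Next, $\mathbb E[(N)_r^2]=q^r\,\mathbb E[(N+r)_r]=O(q^r)$, so we may take $\rho=O(q^{-k})$. Set $q=(c_1\ln n/T)^{1/k}$ for a large constant $c_1$; this is at most one when $T\ge T_0\log n$. Lemma 3.1 with $B=T$ gives the regret bound. In expectation there are $qT$ reports, each of $n+O(\log(sT))$ bits. ∎

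## 4 Communication-Regret Trade-Off

For general $f$ we use the functions $g_J$ of Lemma 1.7, with accuracy $\varepsilon/4$. To avoid paying for a header on every sample, we group times into blocks and describe each server's sample by a short seed. Let $A=\sum_J\max g_J$, and let $x_{i,t}\in\Sigma^s$ be the rounded local losses of expert $i$ at time $t$.

**Algorithm 2** (one block of $h$ times). Let $a=\lfloor(\log_2h)/k\rfloor$ and $q=2^{-a}$, so that $h^{-1/k}\le q<2h^{-1/k}$. Identify the times with distinct elements of a binary field of size $O(h)$.

1. Server $j$ draws uniform field elements $u_j,v_j$. It sets $\xi_{j,t}=1$ if the first $a$ bits of $u_jt+v_j$ vanish, and $\xi_{j,t}=0$ otherwise.
2. At the end of the block, it sends $u_j$, $v_j$ and its rounded losses for all times with $\xi_{j,t}=1$.
3. The coordinator computes
$$\widehat L_i=\frac1h\sum_t\sum_{|J|=k}q^{-k}\Big(\prod_{j\in J}\xi_{j,t}\Big)g_J((x_{i,t})_J).$$

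**Lemma 4.1.** *We have $\widehat L_i\ge0$, $\mathbb E\widehat L_i=\frac1h\sum_t\sum_Jg_J((x_{i,t})_J)$ and $\mathbb E\widehat L_i^2\le2A^2$. A block costs $O(nh^{1-1/k}+\log T)$ bits in expectation.*

*Proof.* Nonnegativity is clear. Each product of $k$ indicators has mean $q^k$, which gives the expectation and shows that it is at most $A$. The terms for different times are pairwise independent. By the triangle inequality in $L^2$, each has second moment at most $A^2q^{-k}\le A^2h$. Hence $\operatorname{Var}\widehat L_i\le A^2$. Finally, each server reports $qh\le2h^{1-1/k}$ times in expectation. ∎

*Proof of Theorem 1.2.* Use $B=\lceil c_1\ln n\rceil$ blocks of length $h=\lfloor T/B\rfloor$, with fresh seeds in each block. The coordinator plays from $w(b)$ throughout block $b$. It updates as in Lemma 3.1, where $L(b)$ is the average loss vector of the block and $E=E_k(f)+\varepsilon/4$.

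For large $c_1$, the regret on the blocks is at most $R_k+3\varepsilon/4$. Fewer than $B$ times remain, and they add at most $B/T\le\varepsilon/4$. The communication is $O(nB^{1/k}T^{1-1/k}+B\log T)$. ∎

## 5 Matching Lower Bound

We first make a single server's transcript stable, and show that stable transcripts cannot separate $k$-wise indistinguishable distributions. We then find a small group of experts about which little is communicated, and hide a good expert in that group.

### 5.1 Stabilizing a Server

A channel $P$ assigns a distribution $P_x$ on a countable set to each input $x$. For a distribution $\kappa$ on inputs, write $\kappa P=\sum_x\kappa(x)P_x$.

**Lemma 5.1.** *Let $X$ be a random vector with finite support $\mathcal X\subset\mathbb R^d$, let $M$ be the output of a channel $P$ on $X$, and let $\lambda>0$. There is a measurable family $(\kappa_\theta)_{\theta\in\mathbb R^d}$ of distributions on $\mathcal X$ with the following properties.*

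1. *The distributions $Q_\theta=\kappa_\theta P$ satisfy $\|\sqrt{Q_\theta}-\sqrt{Q_{\theta'}}\|_2\le2\sqrt\lambda\,\|\theta-\theta'\|_2$ for all $\theta,\theta'$.*
2. *If $Z$ is independent of $X$ and $Y$ is drawn from $\kappa_{X+Z}$, then*
$$\mathbb E\|Y-X\|_2^2\le\frac{2I(X;M)}\lambda+6\,\mathbb E\|Z\|_2^2.$$

*Proof.* Let $Q^*$ be the law of $M$, and let $\bar\kappa$ denote the mean of $\kappa$. Define
$$\Phi_\theta(\kappa)=\mathrm{KL}(\kappa P\,\|\,Q^*)+\lambda\,\mathbb E_{y\sim\kappa}\|y-\theta\|_2^2+\lambda\|\bar\kappa-\theta\|_2^2.$$
The ratios $P_x/Q^*$ are bounded for $x\in\mathcal X$. So $\Phi$ is finite and jointly continuous, and it is convex in $\kappa$. Let $\kappa_\theta$ be the minimizer of least Euclidean norm. It is measurable in $\theta$, being the limit as $u\downarrow0$ of the unique minimizers of $\Phi_\theta(\kappa)+u\|\kappa\|_2^2$, which are continuous in $\theta$.

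For the first property, let $\kappa,\kappa'$ be the minimizers at $\theta,\theta'$, with output laws $Q,Q'$. Put
$$\Delta=\bar\kappa-\bar\kappa',\qquad\bar Q=\tfrac12(Q+Q'),\qquad\mathrm{JS}=\tfrac12\mathrm{KL}(Q\|\bar Q)+\tfrac12\mathrm{KL}(Q'\|\bar Q).$$
Comparing $\kappa$ with the midpoint gives
$$\Phi_\theta(\kappa)\le\Phi_\theta\big(\tfrac{\kappa+\kappa'}2\big)=\tfrac12\Phi_\theta(\kappa)+\tfrac12\Phi_\theta(\kappa')-\mathrm{JS}-\tfrac\lambda4\|\Delta\|_2^2.$$
Add the corresponding inequality for $\kappa'$ at $\theta'$. The only term of $\Phi_\theta(\kappa)$ involving both arguments is $-4\lambda\langle\bar\kappa,\theta\rangle$, so
$$2\,\mathrm{JS}+\tfrac\lambda2\|\Delta\|_2^2\le2\lambda\langle\Delta,\theta-\theta'\rangle\le\tfrac\lambda2\|\Delta\|_2^2+2\lambda\|\theta-\theta'\|_2^2.$$
Thus $\mathrm{JS}\le\lambda\|\theta-\theta'\|_2^2$. The first property follows, because
$$\mathrm{JS}\ge\tfrac12\big\|\sqrt Q-\sqrt{\bar Q}\big\|_2^2+\tfrac12\big\|\sqrt{Q'}-\sqrt{\bar Q}\big\|_2^2\ge\tfrac14\big\|\sqrt Q-\sqrt{Q'}\big\|_2^2.$$

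For the second property, condition on $X=x$ and $Z=z$, and let $\theta=x+z$. Comparing $\kappa_\theta$ with the point mass at $x$ gives
$$\lambda\,\mathbb E\|Y-\theta\|_2^2\le\mathrm{KL}(P_x\|Q^*)+2\lambda\|z\|_2^2.$$
Now use $\|Y-x\|_2^2\le2\|Y-\theta\|_2^2+2\|z\|_2^2$ and $\mathbb E\,\mathrm{KL}(P_X\|Q^*)=I(X;M)$. ∎

### 5.2 Stable Transcripts Are Indistinguishable

From now on we label the points of $\Sigma$ by the integers $0,\dots,m$, and regard $f$ as a function of the labels. *Noise* means independent Laplace variables with density $\varphi(z)=\frac1{2\sigma}e^{-|z|/\sigma}$ and variance $2\sigma^2$.

**Lemma 5.2.** *There is a constant $K=K(s,m,\sigma)$ for which the following holds. Let $\mu,\nu$ be $k$-wise indistinguishable on $\Sigma^s$. Let $X\in\Sigma^{s\times d}$ have independent columns with law $\mu$, and let $\theta=X+Z$ for a noise array $Z$. Given $\theta$, draw $M_j\sim Q^j_{\theta^j}$ independently, where $\theta^j$ is row $j$. Assume each map $\theta^j\mapsto\sqrt{Q^j_{\theta^j}}$ is $\Lambda$-Lipschitz in Euclidean norm, with $\Lambda\le\frac12$.*

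*If the columns in a set $U$ are drawn from $\nu$ instead, the law of $(M_1,\dots,M_s)$ changes by at most $K\sqrt{|U|}\,\Lambda^{k+1}$ in total variation.*

*Proof.* For $\tau\in[0,1]$, draw the columns in $U$ from $(1-\tau)\mu+\tau\nu$. Let $\phi_\tau$ be the density of such a column of $\theta$, and let $p_\tau$ be the law of the messages.

We first consider one column. For $a\in\Sigma$, put $\chi_a(z)=\int_0^a\varphi(z-v)\,dv$. Every bounded Lipschitz function $h$ on $\mathbb R$ satisfies
$$\int\varphi(z-a)h(z)\,dz=\int\varphi h+\int\chi_ah'.$$
Multiply $s$ such identities and sum against $\nu-\mu$. This gives
$$\int(\phi_1-\phi_0)(z)\prod_jh_j(z_j)\,dz=\sum_{J\subseteq[s]}\int\omega_J(z)\prod_{j\in J}h_j'(z_j)\prod_{j\notin J}h_j(z_j)\,dz,\tag{3}$$
where
$$\omega_J(z)=\sum_{a\in\Sigma^s}(\nu-\mu)(a)\prod_{j\in J}\chi_{a_j}(z_j)\prod_{j\notin J}\varphi(z_j).$$
By indistinguishability, $\omega_J=0$ when $|J|\le k$. Shifting the argument of $\varphi$ by at most $m$ changes its value by a factor of at most $e^{m/\sigma}$. Hence $|\omega_J|\le K_0\phi_\tau$ for all $J$ and $\tau$, where $K_0=2m^se^{2sm/\sigma}$.

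Write $\psi_j=\sqrt{Q^j_{\theta^j}}$. By Rademacher's theorem, its countably many coordinates are all differentiable at almost every $\theta^j$. At such a point the Jacobian $A_j$ has operator norm at most $\Lambda$, since every finite set of its rows does.

Fix a tuple of messages $b=(b_1,\dots,b_s)$. Differentiate $p_\tau(b)=\mathbb E\prod_j\psi_j(b_j)^2$ in $\tau$ by the product rule, and apply (3) to each column $u\in U$. With $\gamma_{J,u}=\omega_J(\theta_u)/\phi_\tau(\theta_u)$, where $\theta_u$ is column $u$, we get
$$\frac{d}{d\tau}p_\tau(b)=\sum_{|J|>k}\mathbb E\Big[\prod_{j\notin J}\psi_j(b_j)^2\prod_{j\in J}2\psi_j(b_j)\sum_{u\in U}\gamma_{J,u}\prod_{j\in J}\partial_u\psi_j(b_j)\Big].$$

Fix $J$ and $\theta$, and sum the absolute value of the bracket over $b$. Each $\psi_j$ is a unit vector, so by Cauchy–Schwarz the sum is at most
$$2^{|J|}\Big\|\Big(\bigotimes_{j\in J}A_j\Big)\sum_{u\in U}\gamma_{J,u}\,\mathbf e_u^{\otimes J}\Big\|_2\le(2\Lambda)^{|J|}\Big(\sum_{u\in U}\gamma_{J,u}^2\Big)^{1/2}\le(2\Lambda)^{k+1}K_0\sqrt{|U|}.$$
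Here the $\mathbf e_u$ are the standard basis vectors, whose tensor powers are orthonormal. Sum over the at most $2^s$ sets $J$ and integrate over $\tau$. ∎

### 5.3 Finding a Neglected Group of Experts

A *cell* is a pair $(i,t)$, and its value $X_{i,t}\in\Sigma^s$ lists its $s$ local losses. For a set $G$ of experts, $X_G$ denotes the values of their cells and $X_{-G}$ the remaining values. We write $X_G^j$ for server $j$'s part of $X_G$, and $M_j$ for the concatenation of its messages.

**Lemma 5.3.** *Let $\mu=(1-\epsilon)\mu'+\epsilon\pi$, where $0<\epsilon<1$ and $\pi$ is the product of the one-coordinate marginals of $\mu'$. Run an uncoordinated protocol with communication $C$ on an input $X$ whose cells are independent with law $\mu$. For every $r\in[n]$, there are a set $G$ of $r$ experts and a random variable $D$ such that:*

1. *$(D,X_{-G})$ is independent of $X_G$;*
2. *given $D$, the $s$ servers' parts of $X_{-G}$ are independent;*
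3. *$\sum_jI(M_j;X_G^j\mid D)\le\frac{2r}{\epsilon n}(2C+s)$.*

*Proof.* Independently for each cell, declare it *hidden* with probability $\epsilon$ and draw it from $\pi$. Otherwise declare it *open* and draw it from $\mu'$. Let $D^*$ record the set of open cells and their values.

Form $\lfloor n/r\rfloor\ge n/(2r)$ disjoint groups of $r$ experts. Given $D^*$, the groups are independent, so $\sum_GI(M_j;X_G^j\mid D^*)\le H(M_j)$. By (1), some group $G$ satisfies
$$\sum_jI(M_j;X_G^j\mid D^*)\le\frac{2r}n(2C+s).$$
Let $D$ be the part of $D^*$ concerning cells outside $G$. The first two properties are immediate.

For the third, fix $j$, write $W=X_G^j$, and number its entries. Let $S$ be the set of hidden cells of $G$. An entry of $W$ has the same law whether its cell is open or hidden, so $S$ is independent of $(W,D,M_j)$. Given $(S,W_{S^c},D)$, the other servers' values in the open cells of $G$ are independent of $(W,M_j)$. Therefore
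$$\begin{aligned}I(M_j;W\mid D^*)&=\mathbb E_S\sum_{u\in S}I(M_j;W_u\mid W_{S^c\cup[u-1]},D)\\&\ge\mathbb E_S\sum_{u\in S}I(M_j;W_u\mid W_{[u-1]},D)=\epsilon\,I(M_j;W\mid D).\end{aligned}$$
The inequality holds because the entries of $W$ are independent given $D$. ∎

### 5.4 Proof of Theorem 1.3

**Parameters.** Let $\epsilon=\varepsilon/10$, and take $\mu',\nu'$ from Lemma 1.7 with accuracy $\epsilon$. Let $\pi$ be the product of their common one-coordinate marginals, and set
$$\mu=(1-\epsilon)\mu'+\epsilon\pi,\qquad\nu=(1-\epsilon)\nu'+\epsilon\pi.$$
These are $k$-wise indistinguishable. Their gap $\Gamma=\mu(f)-\nu(f)$ lies in $[0,1]$ and is at least $2E_k(f)-3\epsilon$.

Let $r_0=\lceil1/\epsilon\rceil$ and $r=\min(n,r_0)$. Choose the following constants in order; none depends on $n$ or $T$.

- Take $\delta\in(0,\epsilon]$ with $\delta\ln(2emsr_0/\delta)\le2\epsilon^2$.
- Take $\sigma^2=\delta/(24sr_0)$, and let $K$ be as in Lemma 5.2.
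- Take $\zeta\in(0,\frac1{16}]$ with $K(2\sqrt\zeta)^{k+1}\le\epsilon$.

Set $\lambda=\zeta T^{-1/(k+1)}$. We show that a protocol has regret greater than $R_k-\varepsilon$ whenever its communication $C$ satisfies
$$2C+s\le\frac{\epsilon\delta\zeta}{8r_0}\,nT^{k/(k+1)}.\tag{4}$$
This proves the theorem for $T\ge T_0$.

**The hard inputs.** Take $G$ and $D$ from Lemma 5.3. For each value of $D$, server $j$ defines a channel from $X_G^j$ to $M_j$: draw the rest of its input conditionally on $D$, and run its part of the protocol. Let $\kappa^{j,D}$ be the family that Lemma 5.1 provides for this channel.

Define the distribution $\mathcal D_0$ as follows. Draw $(X,D)$ as in Lemma 5.3. Independently for each server, draw noise $Z^j$ and replace $X_G^j$ by
$$Y_G^j\sim\kappa^{j,D}_{X_G^j+Z^j}.$$
Keep $Y_{-G}=X_{-G}$. The protocol's input is $Y$. For $i\in G$, define $\mathcal D_i$ in the same way and with the same families $\kappa^{j,D}$, except that the cells of expert $i$ in $X$ are drawn from $\nu$. In every case $Y$ is independent of the protocol's coins, so the expected regret on $Y$ is a lower bound on the worst-case regret.

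**Few entries are edited.** Since $k\ge1$, the pair $(D,X_G^j)$ has the same law under all these distributions. Let $V=Y-X$. By Lemmas 5.1 and 5.3 and by (4),
$$\mathbb E\|V\|_2^2\le\frac2\lambda\cdot\frac{2r}{\epsilon n}(2C+s)+12\sigma^2srT\le\delta T.\tag{5}$$
The entries of $V$ are integers, so at most $\delta T$ of them are nonzero in expectation. An entry that is nonzero with probability $a$ has entropy at most $a\ln(2em/a)$, which is concave and increasing on $[0,1]$. Only $srT$ entries can be nonzero. Hence
$$H(V)\le\delta T\ln(2emsr/\delta)\le2\epsilon^2T.\tag{6}$$

**The good expert is not found.** Under $\mathcal D_0$, some $i^*\in G$ is played at most $T/r$ times in expectation. Given $D$ and $\theta=X_G+Z$, the transcripts are independent. The square roots of their laws are $2\sqrt\lambda$-Lipschitz in the respective rows of $\theta$.

Apply Lemma 5.2 for each value of $D$, with $U$ the $T$ cells of expert $i^*$. The laws of $(M_1,\dots,M_s)$ under $\mathcal D_0$ and $\mathcal D_{i^*}$ differ in total variation by at most $K\sqrt T(2\sqrt\lambda)^{k+1}\le\epsilon$. The transcripts and the coordinator's coins determine all plays. So under $\mathcal D_{i^*}$, the number $T^*$ of plays of $i^*$ satisfies
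$$\mathbb ET^*\le\Big(\frac1r+\epsilon\Big)T\le\Big(\frac1n+2\epsilon\Big)T.\tag{7}$$

**The edits reveal little about the future.** Edits at early times may depend on later losses, and we must check that the coordinator cannot profit from this. Work under $\mathcal D_{i^*}$. The cells of $X$ are independent. Let $\bar f_i$ be the mean of $f(X_{i,t})$, which is $\nu(f)$ for $i=i^*$ and $\mu(f)$ otherwise.

For each possible value $v$ of $V$, run the protocol on $X+v$, clipped to $\{0,\dots,m\}$, using the same coins for all $v$. Let $i_t(v)$ be the resulting plays, and define
$$S_v=\sum_t\big(\bar f_{i_t(v)}-f(X_{i_t(v),t})\big).$$
For fixed $v$, the play $i_t(v)$ depends only on the coins and on $X$ before time $t$. So $S_v$ is a sum of martingale differences, each lying conditionally in an interval of length one. Hoeffding's lemma gives $\mathbb Ee^{\beta S_v}\le e^{\beta^2T/8}$.

The actual run has $v=V$. By Lemma 1.8 and (6), $\mathbb ES_V\le\epsilon T$. In other words,
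$$\mathbb E\sum_tf(X_{i_t,t})\ge T\mu(f)-\Gamma\,\mathbb ET^*-\epsilon T.$$

**The regret.** Expert $i^*$ has expected total loss $T\nu(f)$ on $X$. By (5), evaluating losses on $Y$ instead of $X$ changes the expected totals of the coordinator and of $i^*$ by at most $\delta T$ each. Using (7), the expected regret on $Y$ is at least
$$\Gamma\Big(1-\frac1n-2\epsilon\Big)-\epsilon-2\delta\ \ge\ R_k-8\epsilon\ >\ R_k-\varepsilon.\qquad∎$$

## 6 Applications

### 6.1 $\ell_p$ Losses

*Proof of Theorem 1.5.* **Part 1.** The functional $g\mapsto\sum_{x\in\{0,1\}^s}(-1)^{|x|}g(x)$ annihilates every function of $s-1$ coordinates. So $E_{s-1}(f_p)>0$ provided it does not annihilate $f_p$.

For $p=\infty$ its value is $-1$. For $p<\infty$ its value is $\pm s^{-1/p}$ times the $s$-th finite difference of $z^{1/p}$ on $\{0,\dots,s\}$. By the mean value theorem for finite differences, that difference equals the $s$-th derivative of $z^{1/p}$ at some point of $(0,s)$. This is nonzero because $0<1/p<1$.

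Since $R_{s-1}\ge E_{s-1}(f_p)$ and $R_s=0$, the communication bounds follow from Theorem 1.3 with $k=s-1$ and Theorem 1.2 with $k=s$.

**Part 2.** A degree-$k$ polynomial in $\frac1s\sum_jx_j^p$ is a sum of functions of $k$ coordinates. Hence $E_k(f_p)\le e_k(p)$.

Conversely, let the $x_j$ be independent bits with mean $y$, let $\hat y$ be their average, and put $a=1/p$. The expectation of any sum of functions of $k$ coordinates is a polynomial of degree at most $k$ in $y$. Since $f_p(x)=\hat y^a$, it suffices to show
$$0\le y^a-\mathbb E\hat y^a\le s^{-a}.$$
The first inequality is Jensen's, and the second is trivial for $y\le1/s$. For $y>1/s$, convexity of $u^{a-1}$ gives $u^a\ge u-(1-a)u(u-1)$ for all $u\ge0$. Take $u=\hat y/y$, which has mean one and variance at most $1/(sy)$. Then $y^a-\mathbb E\hat y^a\le y^{a-1}/s\le s^{-a}$.

For the communication bound, fix $s_1>k$ with $s_1^{-1/p}\le\varepsilon/8$. Given a protocol for $s$ servers, let each of $s_1$ servers simulate $\lfloor s/s_1\rfloor$ of them on copies of its own input. Let the coordinator simulate the remaining servers on zero losses. This is an uncoordinated protocol for $s_1$ servers, with at most a constant factor more communication.

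The simulated losses are the true ones multiplied by $(s_1\lfloor s/s_1\rfloor/s)^{1/p}$, which tends to one as $s\to\infty$. So for $s\ge s_0$, the regret grows by at most $\varepsilon/2$. It is then at most $R_k-\varepsilon/4$, where $R_k$ is computed for $s_1$ servers. Theorem 1.3 applies, with constants depending only on $p,k,\varepsilon$.

**Part 3.** Restricting to Boolean inputs gives $E_k(f_\infty)\ge E_k(\mathrm{OR}_s)$. For the reverse inequality, substitute a best approximation of $\mathrm{OR}_s$ into
$$\max_jx_j=\int_0^1\mathrm{OR}_s\big(\mathbf 1[x_1>u],\dots,\mathbf 1[x_s>u]\big)\,du.\qquad∎$$

### 6.2 Simultaneous Estimation of Averages

*Proof of Theorem 1.6.* For the upper bound, run Algorithm 2 with one expert and $h=T$, using a best approximation of $f$ shifted to have nonnegative terms. After subtracting the shift, the estimate has bias at most $E_k(f)<\varepsilon$ and variance $O(1)$. By Chebyshev's inequality, the average of $O(1)$ independent copies is accurate with probability $0.9$. Markov's inequality turns the expected cost $O(T^{1-1/k})$ into a worst-case cost.

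For the lower bound, duality gives $(k-1)$-wise indistinguishable $\mu,\nu$ with $\mu(f)-\nu(f)=2\varepsilon+3\gamma$ for some $\gamma>0$. Draw all $T$ columns independently from $\mu$, or all from $\nu$. Each player's row has the same law in both cases. Add noise and edit each row by Lemma 5.1, with $\lambda=\zeta T^{-1/k}$.

By (1), if the protocol uses $C$ bits, the expected fraction of edited columns is at most
$$\frac{2(2C+s)}{\zeta T^{1-1/k}}+12s\sigma^2.$$
Choose $\sigma$ so that the second term is at most $\gamma/800$. Then choose $\zeta$ so that Lemma 5.2 bounds the total variation distance between the two message laws by $0.1$. If $C\le cT^{1-1/k}$ for a small constant $c$ and $T$ is large, the first term is also at most $\gamma/800$.

By the Markov and Chebyshev inequalities, with probability at least $0.99$ the average of $f$ on the edited input is within $\gamma$ of $\mu(f)$ or $\nu(f)$, respectively. Comparing the referee's estimate with their midpoint therefore identifies each case with probability at least $0.65$. This requires total variation distance at least $0.3$, a contradiction. ∎

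## Conclusion

In a one-way protocol for $\ell_p$ losses with $p>1$, the public coin reduces the cost of small constant regret from order $T^{1-1/s}$ to at most polylogarithmic in $T$. Without the coin, the communication exponent determines a number $k$, and the optimal regret is $2(1-\frac1n)$ times the error of approximating the loss by functions of $k$ servers.

Our bounds concern constant regret, and we have not optimized their dependence on $\varepsilon$. It remains open to find the exact cost when the regret decays polynomially in $T$, and to close the factor $\log^{1/k}n$ between the upper and lower bounds.
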